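\documentclass[11pt]{article}
\usepackage[a4paper,centering,scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\LOCG}{\mathrm{LOCG}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{False Convergence of Basic and Extended LOBPCG\\ with Indefinite Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
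We ask how much of Benner and Liang's global convergence theorem for single-vector LOBPCG with Krylov degree $m$ survives when the fixed preconditioner is indefinite.
Take any real symmetric problem in their class with order $n\ge4$ and two smallest eigenvalues $\lambda_1<\lambda_2$, and any shift between these two.
For almost every sufficiently accurate symmetric approximation of the shift-and-invert preconditioner, the basic method ($m=1$) converges from an open set of real starting vectors, without breakdown, to a number that is not an eigenvalue.
With such preconditioners and $m\ge2$, a run started below $\lambda_2$ converges to $\lambda_1$ unless it breaks down exactly.
However, no degree is safe for all preconditioners.
For each $m\ge2$, every such problem of order $m+3$ has a preconditioner for which the method converges locally to $\lambda_1$, and yet converges linearly to a non-eigenvalue from an open set.
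Examples of every larger order exist too, even with local condition number one.
These failures occur arbitrarily close above an explicit level below which convergence is guaranteed.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $F(\lambda)$ be a Hermitian matrix polynomial of order $n$, and let $\mathcal I=(\lambda_-,\lambda_+)$ be an interval with $F(\lambda_-)\prec0$.
As in Benner and Liang \cite{BL}, assume that
\[
x\ne0,\quad \lambda\in\mathcal I,\quad x^{\HH}F(\lambda)x=0
\quad\Longrightarrow\quad x^{\HH}F'(\lambda)x>0 .
\]
Such a root is then unique. It is the Rayleigh quotient $\rho(x)$, a real-analytic function on the open set $\mathcal D$ where it exists.
Definite matrix pairs and hyperbolic quadratic polynomials are the main instances.
We assume throughout that $F$ has at least two eigenvalues in $\mathcal I$ and that the smallest is simple, so $\lambda_1<\lambda_2$.
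Let $u_1$ be an eigenvector for $\lambda_1$.

The method $\LOCG(1,m)$ minimizes $\rho$ over a preconditioned Krylov subspace of degree $m$, enlarged by the previous iterate.
For $m=1$ it is the single-vector form of Knyazev's LOBPCG \cite{Kn}.
For the two instances above and a fixed preconditioner $K\succ0$, Benner and Liang \cite[Theorems~3.1 and~3.2]{BL} showed that every run with $\rho(x_0)<\lambda_2$ converges to $\lambda_1$.
Their rate depends on $K$ only through the ratio $\kappa$ of the extreme positive eigenvalues of $-KF(\lambda_1)$.

There are several reasons to hope that $K\succ0$ could be dropped.
Their general convergence statement \cite[Theorem~2.1]{BL} carries no explicit hypothesis on the preconditioner.
For $m\ge2$ the search subspace offers further directions when the preconditioned residual gives no descent.
Finally, $-KF(\lambda_1)$ has $n-1$ positive eigenvalues as soon as $K$ is positive definite on $u_1^\perp$.
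We call such a $K$ \emph{locally definite}.
An important indefinite example is an approximation of $-F(\sigma)^{-1}$ with $\sigma\in(\lambda_1,\lambda_2)$.
It arises when a good Rayleigh quotient is used as the shift.

Earlier work that bears on this question is of two kinds.
On one side are convergence theorems under definiteness conditions.
Besides \cite{BL}, see \cite{Ov,Ne,AKNOZ} for positive definite preconditioners, Crouzeix et al.\ \cite{CPS} for Davidson's method, and Cai et al.\ \cite{CBPS} for steepest descent with ``effectively positive definite'' preconditioners.
Shen and Liang \cite{SL}, who continue the study of local rates, formulate the algorithm with a nonsingular Hermitian preconditioner.
On the other side, it is classical that exact shift-and-invert at the current Rayleigh quotient returns the current iterate, so that Davidson's method stagnates \cite{OJS,SV}.
Unreliable convergence with approximate shift-and-invert preconditioners has also been seen in experiments \cite{VK}.
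Exact stagnation concerns a null set of vectors, and it does not tell whether other runs are attracted to that set.
We know of no earlier proof that LOBPCG with a fixed nonsingular symmetric preconditioner converges to a non-eigenvalue from an open set.

For a fixed nonsingular Hermitian $K$, put
\begin{equation}\label{eq:lamK}
\lambda_K=\inf\{\rho(x):x\in\mathcal D,\ x^{\HH}K^{-1}x=0\},
\end{equation}
which is $+\infty$ for a definite $K$.
For the standard eigenvalue problem, the optimality conditions of \eqref{eq:lamK} form the 2D eigenvalue problem of Su, Lu and Bai \cite{SLB}.
A short argument shows that every run started below $\min\{\lambda_2,\lambda_K\}$ converges to $\lambda_1$ if $m\ge2$ or $K$ is locally definite (Theorem~\ref{thm:safe}).
Our main results describe what happens above $\lambda_K$.
Fix $\sigma\in(\lambda_1,\lambda_2)$.
\begin{enumerate}
\item \emph{The basic method fails generically.}
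Let $F$ be real and $n\ge4$.
For almost every real symmetric $K$ near $-F(\sigma)^{-1}$, $\LOCG(1,1)$ converges to a non-eigenvalue from an open set of real starting vectors (Theorem~\ref{thm:generic}).
\item \emph{Extension removes this failure.}
For $m\ge2$ and every Hermitian $K$ near $-F(\sigma)^{-1}$, a run started below $\lambda_2$ converges to $\lambda_1$ unless it breaks down exactly (Theorem~\ref{thm:protect}).
\item \emph{No degree of extension removes all failures.}
Let $m\ge2$, and let $F$ be real of order $m+3$.
There is a locally definite $K$ with $\lambda_K=\sigma$ for which $\LOCG(1,m)$ converges linearly to $\sigma$ from an open set of real starting vectors (Theorem~\ref{thm:ext}).
Special definite pairs with this behavior and $\kappa=1$ exist in every order $n\ge m+3$ (Example~\ref{eg:ext}).
\end{enumerate}
In items 1 and 3 the runs use the standard initialization, the Rayleigh quotient decreases strictly at each step, and $\rho(x_0)$ can be arbitrarily close to $\lambda_K$.
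So the level $\lambda_K$ cannot be raised, even if a null set of starting vectors is discarded.

Section~\ref{sec:frame} contains the convergence guarantee and two tools for the local analysis.
Section~\ref{sec:main} applies them to the basic and the extended method.
Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.
A genericity lemma and two computations are placed in Appendices~\ref{app:gen} and~\ref{app:claims}.

\subparagraph{Notation.}
Arithmetic is exact.
When $F$ and $K$ are real we work in $\R^n$, also in \eqref{eq:lamK}.
We write $\delta_{jk}$ for the Kronecker symbol, and $f\asymp g$ if $f/g$ lies between two positive constants.
Put
\[
M(\lambda)=-F(\lambda),\quad r(x)=M(\rho(x))x,\quad G(x)=KM(\rho(x)),\quad g(x)=r(x)^{\HH}Kr(x),
\]
and let $\Phi(\lambda,\lambda')$ be the divided difference of $F$.
Then $x^{\HH}r(x)=0$, and $r(x)$ is a positive multiple of $\nabla\rho(x)$.

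For $\lambda\in\mathcal I$ and $x\ne0$, we have $x^{\HH}M(\lambda)x\le0$ exactly when $x\in\mathcal D$ and $\rho(x)\le\lambda$.
So the sublevel sets of $\rho$ are compact in projective space.
The matrix $M(\lambda_1)$ is positive semidefinite with kernel $\spn\{u_1\}$.
For $\lambda_1<\lambda<\lambda_2$, the matrix $M(\lambda)$ has one negative and $n-1$ positive eigenvalues \cite[Lemma~A.1]{BL}, so the sublevel set is a ball in projective space, and is connected.

\section{Generic Framework for Indefinite Preconditioners}\label{sec:frame}
Let $K$ be nonsingular and Hermitian.
Given $x_0$ with $\rho(x_0)<\lambda_2$ and $x_{-1}=0$, the method $\LOCG(1,m)$ takes for $x_{i+1}$ a minimizer of $\rho$ over
\[
\cZ_i=\spn\{x_i,G(x_i)x_i,\dots,G(x_i)^mx_i,\;x_{i-1}\}.
\]
We write $\rho_i=\rho(x_i)$ and $r_i=r(x_i)$.
Only the directions of the iterates matter, and multiplying $K$ by a nonzero real number changes nothing.

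\begin{lemma}\label{lm:galerkin}
Let $\rho(x)<\lambda_2$.
If $v\perp r(x)$ and $v\notin\spn\{x\}$, then $v^{\HH}M(\rho(x))v>0$.
Consequently, $x$ minimizes $\rho$ over a subspace $\cZ\ni x$ if and only if $r(x)\perp\cZ$, and the minimizer is unique up to scaling.
\end{lemma}
\begin{proof}
Otherwise $M(\rho(x))$ would be negative semidefinite on the plane $\spn\{x,v\}$, although it has $n-1$ positive eigenvalues.
This also shows that $r(x)\perp\cZ$ makes $x$ the unique minimizer.
The converse is the first-order condition.
\end{proof}

Call $x$ a \emph{breakdown point} if $r(x)\ne0$ and $Kr(x)\in\spn\{x\}$.
A run that reaches such a point stays there.
Since $r(x)$ is then a nonzero multiple of $K^{-1}x$, every breakdown point satisfies $x^{\HH}K^{-1}x=0$.

Note also that $x^\perp$ is the $K$-orthogonal complement of $K^{-1}x$.
Hence, for an indefinite $K$,
\begin{equation}\label{eq:locdef}
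K\text{ is positive definite on }x^\perp
\iff K\text{ has exactly one negative eigenvalue and }x^{\HH}K^{-1}x<0 .
\end{equation}

\begin{theorem}\label{thm:safe}
Let $\hat\rho=\lim_i\rho_i$ for a run of $\LOCG(1,m)$ with $\rho_0<\lambda_2$.
\begin{enumerate}
\item If $\hat\rho>\lambda_1$, every limit point $\hat x$ of $x_i/\|x_i\|$ has $g(\hat x)=0$. For $m\ge2$ it is a breakdown point.
\item If $\rho_0<\lambda_K$, and if $m\ge2$ or $K$ is locally definite, then $\hat\rho=\lambda_1$.
\item If $\lambda_1<\lambda_K<\lambda_2$, the infimum \eqref{eq:lamK} is attained, and every minimizer is a breakdown point.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda_1<\rho(x)<\lambda_2$, and omit the argument $x$.
We have $r^{\HH}Gx=g$ and $r^{\HH}G^2x=(Kr)^{\HH}M(\rho)(Kr)$.
If $g=0$ and $x$ is not a breakdown point, the second number is positive by Lemma~\ref{lm:galerkin}.
So if $g\ne0$, or if $m\ge2$ and $x$ is not a breakdown point, then
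\begin{equation}\label{eq:descent}
\rho(x+tG^jx)<\rho(x)\quad\text{for some $j\le m$ and some real $t$.}
\end{equation}
If \eqref{eq:descent} held at $\hat x$, continuity would give $\rho_{i+1}<\hat\rho$ for some $i$.
This proves Item~1.

Item~2 for $m\ge2$ follows because no breakdown point lies below $\lambda_K$, and for $K\succ0$ because $g(\hat x)$ would be positive.
Let $K$ be indefinite and locally definite.
The form $x^{\HH}K^{-1}x$ is negative at $u_1$ and has no zero on the connected set $\{\rho\le\rho_0\}$.
By \eqref{eq:locdef}, $g(x)>0$ on this set whenever $r(x)\ne0$, and Item~1 applies again.

In Item~3 a minimizer $x_*$ exists by compactness.
The multiplier rule gives $r(x_*)=\mu K^{-1}x_*$, and $r(x_*)\ne0$ because $\lambda_K$ is not an eigenvalue.
\end{proof}

Theorem~\ref{thm:safe} locates the possible false limits, but does not say whether they attract anything.
We prepare two tools for this question.
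Theorem~\ref{thm:trap} gives a condition under which $\LOCG(1,1)$ is captured near a point with $g=0$.
Lemma~\ref{lm:model} describes the iteration near a breakdown point, for every $m$.
For the rest of this section $F$ and $K$ are real.

Let $\hat x$ satisfy $\lambda_1<\hat\rho:=\rho(\hat x)<\lambda_2$ and $g(\hat x)=0$, and suppose it is not a breakdown point.
Put $\hat M=M(\hat\rho)$ and $\cP=\{v:v^{\TT}F'(\hat\rho)\hat x=0\}$.
We scale nearby vectors $x$ to lie in $\hat x+\cP$ and split
\[
Kr(x)=\mu(x)x+w(x),\qquad w(x)\in\cP .
\]
Write $\hat\mu=\mu(\hat x)$ and $\hat w=w(\hat x)$.
Then $g(x)=r(x)^{\TT}w(x)$, and $\hat w^{\TT}\hat M\hat w>0$ by Lemma~\ref{lm:galerkin}.
For an iterate $x$ with predecessor $x^-$, put $[u,v]=u^{\TT}M(\rho(x))v$.
We say that $x$ has \emph{data} $(p,a,\tau)$ if $a,\tau>0$ and
\begin{equation}\label{eq:data}
w(x)=u+ap,\quad u\in\cP\cap\spn\{x,x^-\},\quad [u,p]=0,\quad [p,p]=1,\quad g(x)=\tau a^2 .
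\end{equation}

\begin{theorem}\label{thm:trap}
Suppose that $\hat p\in\cP$ satisfies $\hat p^{\TT}\hat M\hat x=\hat p^{\TT}\hat M\hat w=0$, $\hat p^{\TT}\hat M\hat p=1$, and
\begin{equation}\label{eq:window}
\hat\mu<\theta:=\hat p^{\TT}\hat MK\hat M\hat p<2\hat\mu .
\end{equation}
Let an iterate $x$ of $\LOCG(1,1)$ have data $(p,a,\tau)$ for which
$\Delta:=\|x-\hat x\|+\|p-\hat p\|+a+\tau$ is sufficiently small.
Then the iterates converge, $\rho_i$ decreases strictly to a limit $\rho_\infty\in(\lambda_1,\lambda_2)$, and $(\rho_i-\rho_\infty)^{1/i}\to1$.
\end{theorem}
\begin{proof}
The symbols $O$ and $o$ refer to $\Delta\to0$, and primes mark the next two iterates.

We first collect facts about a step from $x$ to $x'=x+d$ in an affine plane $x+\spn\{v_1,v_2\}$, where $v_1,v_2\in\cP$ are close to $\hat p,\hat w$.
The equations $v_1^{\TT}r(x+d)=v_2^{\TT}r(x+d)=0$ hold at $(x,v_1,v_2,d)=(\hat x,\hat p,\hat w,0)$.
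Their Jacobian with respect to $d$ is $\diag(1,\hat w^{\TT}\hat M\hat w)$ there.
The implicit function theorem and Lemma~\ref{lm:galerkin} give
\begin{equation}\label{eq:size}
\|d\|=O(|v_1^{\TT}r|+|v_2^{\TT}r|).
\end{equation}
With $\Phi=\Phi(\rho,\rho')$, the relations $r'\perp x',d,Kr$ yield the exact identities
\begin{equation}\label{eq:exact}
\begin{gathered}
(\rho-\rho')\,x^{\TT}\Phi x=d^{\TT}M(\rho')d,\qquad
r'-r=M(\rho)d+(\rho-\rho')\Phi x',\\
g+g'=(r'-r)^{\TT}K(r'-r).
\end{gathered}
\end{equation}
The first two are variants of \cite[Theorem~2.2]{BL}.
In particular $\rho-\rho'\asymp\|d\|^2$.
For bounded $v\in\cP$ we have $v^{\TT}\Phi x'=o(1)$, and so
\begin{equation}\label{eq:test}
v^{\TT}(r'-r)=[v,d]+o(\|d\|^2).
\end{equation}

\emph{The first step.}
The plane is spanned by $p$ and $u$, with $u^{\TT}r=0$ and $p^{\TT}r=\tau a$.
By \eqref{eq:size} and \eqref{eq:test}, $d=sp+tu$ with $s=-\tau a+o(\tau^2a^2)$ and $t=o(\tau^2a^2)$.
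Thus $v:=d/s=p+o(\tau a)$.
By \eqref{eq:exact},
\begin{equation}\label{eq:g1}
g'=-g+(\theta+o(1))s^2=-g\,\bigl(1-(\theta+o(1))\tau\bigr).
\end{equation}
Next, $w'-w=K(r'-r)-\mu d-(\mu'-\mu)x'$, and $[v,x']'=v^{\TT}r'=0$.
Hence $[v,w'-w]'=s(\theta-\hat\mu+o(1))$.
The forms $[\cdot,\cdot]$ and $[\cdot,\cdot]'$ differ by $O(\tau^2a^2)$, so $[v,w]'=a+o(\tau a)$.
Therefore
\begin{equation}\label{eq:a1}
[v,w']'=a\bigl(1-(\theta-\hat\mu+o(1))\tau\bigr),\qquad [v,v]'=1+o(\tau a).
\end{equation}

\emph{The second step.}
Now the plane is spanned by $v$ and $w'$, with $v^{\TT}r'=0$ and $w'^{\TT}r'=g'$.
So $\|d'\|=O(g)$, $[v,d']'=o(g^2)$ and $[w',d']'=-g'+o(g^2)$.
It follows that $d'=s'\tilde u$, where
\[
|s'|\asymp g,\qquad \tilde u=w'-cv,\qquad [v,\tilde u]'=o(g),\qquad c=\frac{[v,w']'}{[v,v]'}+o(g).
\]
We have $w''=w'+O(g)=\tilde u+cv+O(g)$.
The part of $w''$ that is $[\cdot,\cdot]''$-orthogonal to $\tilde u$ is therefore $a''p''=cv+O(g)$.
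Also $g''=-g'+O(g^2)$ by \eqref{eq:exact}.
Since $g=\tau a^2$, \eqref{eq:g1} and \eqref{eq:a1} show that $x''$ has data with
\begin{equation}\label{eq:two}
\begin{gathered}
a''=a\bigl(1-(\theta-\hat\mu+o(1))\tau\bigr),\qquad
\tau''=\tau\bigl(1-(2\hat\mu-\theta+o(1))\tau\bigr),\\
\|x''-x\|+\|p''-p\|=O(\tau a).
\end{gathered}
\end{equation}

\emph{Induction.}
By \eqref{eq:window} there are $\Delta_0,c_0,C>0$ such that $\Delta\le\Delta_0$ implies
\[
0<a''<a,\qquad 0<\tau''\le\tau(1-c_0\tau),\qquad \|x''-x\|+\|p''-p\|\le C(a-a'').
\]
The last bound telescopes.
If initially $\Delta\le\Delta_0/(1+C)$, then $\Delta\le\Delta_0$ after every double step, $\tau\to0$, and the iterates converge to a point near $\hat x$.
No step is zero, so $\rho_i$ decreases strictly.
Finally $\rho-\rho''\asymp\tau^2a^2$, and by \eqref{eq:two} the ratio of successive values of $\tau a$ tends to $1$.
This gives the last assertion.
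\end{proof}

Now let $x_*$ be a breakdown point with $\lambda_*=\rho(x_*)\in(\lambda_1,\lambda_2)$.
Scale $K$ so that $G(x_*)x_*=x_*$, and put
\[
M_*=M(\lambda_*),\qquad \ip uv=u^{\TT}M_*v,\qquad T=KM_*-I .
\]
Then $T$ is self-adjoint for $\ip\cdot\cdot$, $Tx_*=0$, and $\ip{x_*}{x_*}=0$.
The eigenvalue $0$ of $T$ is not simple, since otherwise $x_*$ would be $\ip\cdot\cdot$-orthogonal to $\spn\{x_*\}\oplus T\R^n=\R^n$.
Call $x_*$ \emph{nondegenerate} if the algebraic multiplicity is exactly two.

In that case the form is nonsingular on the generalized eigenspace, which therefore has a basis $x_*,y_*$ with
\[
\ip{x_*}{y_*}=1,\qquad \ip{y_*}{y_*}=0,\qquad Ty_*\in\spn\{x_*\}.
\]
Its $\ip\cdot\cdot$-orthogonal complement $\cH$ is a Euclidean space of dimension $n-2$, with norm $|\cdot|$.
On $\cH$ the operator $T$ is symmetric and invertible.
We magnify a neighborhood of $x_*$ by the coordinates
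\[
x[h;\xi,E]=x_*+h\xi+\tfrac12h^2(E-|\xi|^2)y_*,\qquad \xi\in\cH,\ E\in\R .
\]
For $x=x[h;\xi,E]$ we have $\ip xx=h^2E$, and hence, with $\Phi=\Phi(\rho(x),\lambda_*)$,
\begin{equation}\label{eq:level}
\rho(x)-\lambda_*=\frac{h^2E}{x^{\TT}\Phi x},\qquad
M(\rho(x))=M_*-h^2E\,\Psi,\qquad \Psi=\frac{\Phi}{x^{\TT}\Phi x}.
\end{equation}

\begin{lemma}\label{lm:model}
Let $x_*$ be nondegenerate, $x=x[h;\xi,E]$, $x'=x[h;\xi',E']$, and $v_j(x)=(G(x)-I)^jx$ for $j\ge1$.
\begin{enumerate}
\item The components of $v_j(x)$ along $x_*$, $\cH$ and $y_*$ are $O(h^2)$, $hT^j\xi+O(h^2)$ and $-h^2E\delta_{j1}+O(h^3)$. Moreover,
\begin{align}
h^{-2}r(x')^{\TT}v_j(x)&=\ip{\xi'}{T^j\xi}-E\delta_{j1}+O(h),\label{eq:mod1}\\
2h^{-2}r(x')^{\TT}x&=E-E'-|\xi'-\xi|^2+O(h),\label{eq:mod2}
\end{align}
and both left sides extend analytically in all variables to $h=0$.
\item Let $T\xi,\dots,T^m\xi$ be independent and $h$ small.
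The first step of $\LOCG(1,m)$ from $x_0=x$ gives $x_1=x[h;\xi',E']$, where $(\xi',E')$ is analytic in $(h,\xi,E)$.
At $h=0$ it is determined by
\begin{equation}\label{eq:first}
\begin{gathered}
\xi'-\xi\in\spn\{T\xi,\dots,T^m\xi\},\qquad E'=E-|\xi'-\xi|^2,\\
\ip{\xi'}{T^j\xi}=E\delta_{j1}\quad(1\le j\le m).
\end{gathered}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:level}, $G(x)-I=T-h^2EK\Psi$.
The $y_*$-component of a vector $v$ is $\ip{x_*}v$.
We have $\ip{x_*}{Tv}=0$ and $\ip{x_*}{K\Psi x}=x_*^{\TT}\Psi x=1+O(h)$.
This gives the components of $v_1(x)$.
Those of $v_j(x)$ follow from $v_{j+1}=Tv_j+O(h^3)$.
Inserting them into $r(x')^{\TT}v=\ip{x'}v-h^2E'x'^{\TT}\Psi'v$ gives \eqref{eq:mod1}, and taking $v=x$ gives \eqref{eq:mod2}.
The functions divided by $h^2$ are analytic and vanish to second order in $h$, so the quotients are analytic.

For Item~2, scale $x+\sum_{j\le m}\alpha_jv_j(x)$ to have $x_*$-component $1$.
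Its coordinates are analytic, and $\xi'=\xi+\sum\alpha_jT^j\xi$ at $h=0$.
The Jacobian of the $m$ functions \eqref{eq:mod1} with respect to the $\alpha_j$ is then a nonsingular Gram matrix.
So we can solve $r(x')\perp v_j(x)$ for small $h$.
Since $r(x')\perp x'$, we also have $r(x')\perp x$.
Now use Lemma~\ref{lm:galerkin} and \eqref{eq:mod2}.
\end{proof}

\section{Application to the Basic and the Extended Method}\label{sec:main}
We first record what an accurate shift-and-invert preconditioner looks like.

\begin{lemma}\label{lm:near}
Fix $\sigma\in(\lambda_1,\lambda_2)$ and $\delta>0$.
Every Hermitian $K$ sufficiently close to $M(\sigma)^{-1}$ is locally definite and has $|\lambda_K-\sigma|<\delta$.
Moreover, $|\rho(x)-\sigma|<\delta$ for all its breakdown points below $\lambda_2$.
\end{lemma}
\begin{proof}
We may assume $\sigma\pm\delta\in(\lambda_1,\lambda_2)$.
Consider the compact set of unit vectors with $\rho(x)\le\lambda_2$ and $|\rho(x)-\sigma|\ge\delta$.
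There $x^{\HH}M(\sigma)x$ has the strict sign of $\rho(x)-\sigma$, and so does $x^{\HH}K^{-1}x$ when $K$ is close enough.
Thus all zeros of this form with $\rho(x)\le\lambda_2$ have $|\rho(x)-\sigma|<\delta$.
A zero exists because $\{\rho\le\sigma+\delta\}$ is connected.
Local definiteness follows from \eqref{eq:locdef}.
\end{proof}

\subsection{The Basic Method}
The data required by Theorem~\ref{thm:trap} can be produced by the first step of the algorithm itself.

\begin{theorem}\label{thm:basic}
Let $F$ and $K$ be real, and let $x_*$ be a nondegenerate breakdown point with $\rho(x_*)\in(\lambda_1,\lambda_2)$.
Suppose that $T|_{\cH}$ has a simple eigenvalue $\nu_1$ and another eigenvalue $\nu_2\in(0,1)$.
Then every neighborhood of $x_*$ contains a nonempty open set of starting vectors for which the conclusion of Theorem~\ref{thm:trap} holds.
\end{theorem}
\begin{proof}
Let $e_1,e_2$ be corresponding orthonormal eigenvectors, and let $\cW$ be the orthogonal complement of $e_1$ in $\cH$.
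Note that $\nu_1\ne0,-1$.
Start from $x_0=x[h;\xi,E]$, with $\xi\in e_1+\cW$ and $E=\ip\xi{T\xi}+\alpha|T\xi|^2$, where $\alpha\ne0$.
At $h=0$, \eqref{eq:first} gives $\xi'=\xi+\alpha T\xi$.

Put $\cL=\spn\{x_0,x_1\}=\spn\{x_1,v_1(x_0)\}$.
Define $z\in\cW$ and $\zeta\in\R$ by
\[
Kr(x_1)\equiv hz+\zeta y_*\pmod{\cL}.
\]
Divide the $\cH$- and $y_*$-components by $h$ and $h^2$.
Lemma~\ref{lm:model} then shows that $z$ is well defined and analytic up to $h=0$, where it equals $T\xi'-(1+\alpha\nu_1)T\xi$.
Also $g(x_1)=r(x_1)^{\TT}v_1(x_1)$, to which \eqref{eq:mod1} applies.
So at $h=0$,
\[
z=\alpha T(T-\nu_1I)\xi,\qquad
h^{-2}g(x_1)=\alpha|T\xi|^2+\alpha^2\ip{T\xi}{(I+T)T\xi}.
\]
Both vanish at $\xi=e_1$, $\alpha=-1/(1+\nu_1)$.
There the Jacobian with respect to $(\xi,\alpha)$ is block triangular, with the invertible diagonal blocks $\alpha T(T-\nu_1I)|_{\cW}$ and $-\nu_1^2$.
Hence, for small $(h,t)$, we can choose $(\xi,\alpha)$ continuously so that
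\[
z=te_2,\qquad g(x_1)=h^2t^3 .
\]
We have $g(x_1)=r_1^{\TT}(hz+\zeta y_*)$, $r_1^{\TT}y_*=1+O(h)$ and $r_1^{\TT}e_2=O(h)$.
Therefore
\[
Kr(x_1)\equiv htf_t\pmod\cL,\qquad
f_t=e_2+\frac{ht^2-r_1^{\TT}e_2}{r_1^{\TT}y_*}\,y_*=e_2+O(h).
\]

Fix a small $h>0$, and let $\hat x,\hat\cL$ be the values of $x_1,\cL$ at $t=0$.
Then $g(\hat x)=0$, $Kr(\hat x)\in\hat\cL$ and $r(\hat x)\perp f_0$.
Since $v_1(\hat x)=h\nu_1(1+\nu_1)^{-1}e_1+O(h^2)$, the vector $\hat x$ is not a breakdown point.
Thus $\hat\cL=\spn\{\hat x,\hat w\}$.

Let $f_t^\circ$ be the vector of $(f_t+\cL)\cap\cP$ that is $M(\rho_1)$-orthogonal to $\cL\cap\cP$.
Let $\hat p$ be $f_0^\circ$, normalized in the form $\hat M$.
As $h\to0$, we have $\hat\cL\to\spn\{x_*,e_1\}$, so $\hat p$ tends to a vector in $e_2+\spn\{x_*\}$.
Hence $\theta\to1+\nu_2$, while $\hat\mu\to1$.
For $h$ small enough, $\hat p$ therefore satisfies all hypotheses of Theorem~\ref{thm:trap}.

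Keep this $h$ and let $t\downarrow0$.
Scaling $x_1$ into $\hat x+\cP$ introduces a factor that tends to $1$.
So $x_1$ has data with $ap=(1+o(1))htf_t^\circ$ and $g(x_1)=(1+o(1))h^2t^3$.
Consequently $x_1\to\hat x$, $p\to\hat p$, $a\asymp t$ and $\tau\asymp t$.
Theorem~\ref{thm:trap} applies for small $t>0$.
The data depend continuously on $x_0$, so it applies to all nearby starting vectors as well.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $F$ be real of order $n\ge4$, and let $\sigma\in(\lambda_1,\lambda_2)$.
Among the real symmetric matrices there are a neighborhood $\mathcal U$ of $-F(\sigma)^{-1}$ and a proper algebraic subset $\mathcal V$ with the following property.
For every $K\in\mathcal U\setminus\mathcal V$ and every $\varepsilon>0$, there is a nonempty open set of $x_0\in\R^n$ with $\rho_0<\lambda_K+\varepsilon$ for which $\LOCG(1,1)$ produces a strictly decreasing sequence $\rho_i\to\rho_\infty$ with
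\[
\lambda_1<\lambda_K\le\rho_\infty<\lambda_2,\qquad (\rho_i-\rho_\infty)^{1/i}\to1 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:near} and Theorem~\ref{thm:safe}, a minimizer $x_*$ in \eqref{eq:lamK} exists and is a breakdown point, and $G(x_*)$ is close to $I$.
For $\mathcal U$ small, all eigenvalues of $T$ therefore have modulus less than $1$, also after the scaling of $K$.
Take $\mathcal V$ from Lemma~\ref{lm:gen}.
Then $T$ has at least $n-1$ distinct eigenvalues.
So $x_*$ is nondegenerate, and the $n-2\ge2$ eigenvalues of $T|_{\cH}$ are simple.

It remains to see that they are positive.
Let $Te=\nu e$ with $e\in\cH$ and $|e|=1$.
Since $K^{-1}x_*=M_*x_*$, the vector $e$ is tangent at $x_*$ to the cone $x^{\TT}K^{-1}x=0$.
Choose a curve $x(t)=x_*+te+O(t^2)$ on the cone.
The matrix $M_*-K^{-1}=M_*T(I+T)^{-1}$ annihilates $x_*$, and $\rho(x(t))\ge\lambda_K$.
Thus
\[
0\le x(t)^{\TT}M_*x(t)=x(t)^{\TT}(M_*-K^{-1})x(t)=\frac{\nu}{1+\nu}\,t^2+O(t^3).
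\]
Hence $\nu\in(0,1)$, and Theorem~\ref{thm:basic} applies.
Finally, $g$ vanishes at the limit vector, whereas $g>0$ for $\lambda_1<\rho<\lambda_K$ by the proof of Theorem~\ref{thm:safe}.
So $\rho_\infty\ge\lambda_K$.
\end{proof}

\subsection{The Extended Method}
One more Krylov vector excludes the behavior of Theorem~\ref{thm:generic}.
In the next theorem $F$ and $K$ may be complex.

\begin{theorem}\label{thm:protect}
Let $\sigma\in(\lambda_1,\lambda_2)$, and let $K$ be Hermitian and sufficiently close to $-F(\sigma)^{-1}$.
For every $m\ge2$, a run of $\LOCG(1,m)$ with $\rho_0<\lambda_2$ either reaches a breakdown point in finitely many steps or satisfies $\rho_i\to\lambda_1$.
\end{theorem}
\begin{proof}
The constants $c,C>0$ depend only on $F$ and $\sigma$.
By Lemma~\ref{lm:galerkin} and compactness, for unit vectors $x$ with $\rho(x)$ near $\sigma$,
\begin{equation}\label{eq:coercive}
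v\perp x,\quad |r(x)^{\HH}v|\le c\|v\|\quad\Longrightarrow\quad v^{\HH}M(\rho(x))v\ge c\|v\|^2 .
\end{equation}
Suppose that neither alternative holds, and normalize $\|x_i\|=1$.
By \eqref{eq:descent}, $\rho_i$ decreases strictly.
Write $M_i=M(\rho_i)$, $G_i=G(x_i)$ and $g_i=g(x_i)$.
Theorem~\ref{thm:safe} and Lemma~\ref{lm:near} show that $\lim\rho_i$ is near $\sigma$.
Thus $\|G_i-I\|\le\varepsilon$ for large $i$, where $\varepsilon$ can be made as small as we wish by the choice of the neighborhood.

Apply \eqref{eq:coercive} at $x_{i+1}$ to the part $v$ of $x_i$ orthogonal to $x_{i+1}$.
This gives $c\|v\|^2\le x_i^{\HH}M_{i+1}x_i\to0$.
So $x_{i+1}$ is a multiple of $x'=x_i+d_i$, where $d_i\perp x_i$ and $0\ne d_i\to0$.
Put $y=r(x')-r_i$.
The identities \eqref{eq:exact} hold with conjugate transposes, so $y=M_id_i+O(\|d_i\|^2)$.
Since $r_i^{\HH}d_i=-y^{\HH}d_i=O(\|d_i\|^2)$, \eqref{eq:coercive} applies to $d_i$.
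For small $\varepsilon$ and large $i$ we obtain
\begin{equation}\label{eq:lower}
g_i+(1+\|d_i\|^2)g_{i+1}=y^{\HH}Ky=d_i^{\HH}M_iG_id_i+O(\|d_i\|^3)\ge\tfrac c2\|d_i\|^2 .
\end{equation}

Let $\mu=x_i^{\HH}G_ix_i$ and $w=(G_i-\mu I)x_i\perp x_i$.
Because $m\ge2$, both $w$ and $(G_i-\bar\mu I)w$ lie in $\cZ_i$, which is orthogonal to $r(x')$.
Hence
\[
g_i=r_i^{\HH}w=-y^{\HH}w,\qquad
w^{\HH}M_iw=r_i^{\HH}(G_i-\bar\mu I)w=-y^{\HH}(G_i-\bar\mu I)w .
\]
The first identity allows us to apply \eqref{eq:coercive} to $w$.
The second then gives $c\|w\|\le2\varepsilon\|y\|$, and the first gives $|g_i|\le C\varepsilon\|d_i\|^2$.
By \eqref{eq:lower},
\[
\tfrac c2\|d_i\|^2\le C\varepsilon\bigl(\|d_i\|^2+2\|d_{i+1}\|^2\bigr).
\]
For small $\varepsilon$ this forces $\|d_{i+1}\|\ge\|d_i\|>0$ for all large $i$, which contradicts $d_i\to0$.
\end{proof}

Closeness to $-F(\sigma)^{-1}$ cannot be replaced by local definiteness, whatever the degree.

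\begin{theorem}\label{thm:ext}
Let $m\ge2$, let $F$ be real of order $n=m+3$, and let $\sigma\in(\lambda_1,\lambda_2)$.
There is a real symmetric, nonsingular, locally definite $K$ with $\lambda_K=\sigma$ and the following property.
For every $\varepsilon>0$ there is a nonempty open set of $x_0\in\R^n$ with $\rho_0<\sigma+\varepsilon$ for which $\LOCG(1,m)$ produces a strictly decreasing sequence $\rho_i\to\sigma$ with
\[
\dim\cZ_i=n-1,\qquad
\left|\frac{\rho_{i+1}-\sigma}{\rho_i-\sigma}-\frac9{10}\right|<\varepsilon
\qquad\text{for all } i\ge1 .
\]
\end{theorem}
\begin{proof}
We look for a cycle of period two for the normalized iterates, in the spirit of the analyses of steepest descent by Akaike \cite{Ak} and Forsythe \cite{Fo}.

\emph{The preconditioner.}
Put $M_*=M(\sigma)$.
By its inertia there is a basis $x_*,y_*,e_1,\dots,e_{m+1}$ in which the form $\ip\cdot\cdot$ has the matrix $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\oplus I$.
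Let $\nu_1,\dots,\nu_{m+1}$ be distinct positive numbers, to be fixed in Claim~1 below, and set
\[
Tx_*=0,\qquad Ty_*=x_*,\qquad Te_j=\nu_je_j,\qquad K=(I+T)M_*^{-1}.
\]
The matrix $K$ is symmetric.
In the same basis, the form $x^{\TT}K^{-1}x$ has the matrix
\[
\begin{bmatrix}0&1\\1&-1\end{bmatrix}\oplus\diag\Bigl(\frac1{1+\nu_j}\Bigr).
\]
So $K$ has exactly one negative eigenvalue, and $K^{-1}\preceq M_*$.
Hence $x^{\TT}K^{-1}x<0$ whenever $\rho(x)<\sigma$.
It follows that $K$ is locally definite and $\lambda_K=\sigma$.
The vector $x_*$ is a nondegenerate breakdown point, and we identify $\cH=\spn\{e_j\}$ with $\R^{m+1}$.

\emph{States.}
If two successive iterates are $x^-=x[h;\xi^-,1/q]$ and $x=x[h;\xi,1]$, we call $S=(\xi^-,\xi,q)$ the \emph{state} and $h$ its \emph{scale}.
Put $d^-=\xi-\xi^-$.
By Lemma~\ref{lm:model}, the state of a run satisfies, up to $O(h)$,
\begin{equation}\label{eq:A}
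\ip\xi{T^j\xi^-}=\delta_{j1}/q\quad(1\le j\le m),\qquad |d^-|^2=1/q-1 .
\end{equation}
For $x'=x[h;\xi',q']$ and $d=\xi'-\xi$, the conditions $r(x')\perp v_1(x),\dots,v_m(x),x,x^-$ are an analytic $O(h)$ perturbation of
\begin{equation}\label{eq:B}
\ip{\xi'}{T^j\xi}=\delta_{j1}\quad(1\le j\le m),\qquad |d|^2=1-q',\qquad |d+d^-|^2=1/q-q' .
\end{equation}
If $q'>0$, the pair $x,x'$ has the state $S'=(\xi/\sqrt{q'},\xi'/\sqrt{q'},q')$ and the scale $h\sqrt{q'}$.
We write $S\mapsto S'$ when \eqref{eq:B} holds exactly.

Let $\ell_j$ be the Lagrange polynomials for the nodes $\nu_1,\dots,\nu_{m+1}$.
For $\xi$ without zero entries, define $\chi=\chi(\xi)$ by $\chi_j=\ell_j(0)/\xi_j$.
Then $\ip\chi\xi=1$, and $\chi$ spans the orthogonal complement of $T\xi,\dots,T^m\xi$.
Put $b(S)=\ip\chi{\xi^-}$.
Call $S$ \emph{regular} if $\xi$ has no zero entry and $b(S)\ne1$.

At a regular state, the Jacobian of \eqref{eq:B} with respect to $(\xi',q')$ is nonsingular.
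Indeed, a kernel vector has $\dot\xi'=t\chi$.
The difference of the last two equations gives $t\ip\chi{d^-}=t(1-b)=0$, and then $\dot q'=0$.
So a solution of \eqref{eq:B} continues analytically to a solution of the true conditions, for nearby states and small $h$.
The nonsingular Jacobian also forces the $m+2$ vectors $v_j(x),x,x^-$ to be independent.
They therefore span the hyperplane $r(x')^\perp$, which contains $x'$.
By Lemma~\ref{lm:galerkin}, $x'$ is the next iterate, and the search subspace has dimension $n-1$.

\emph{An attracting cycle.}
For a regular state define
\[
\omega=1+\ip\xi{d^-},\qquad R=(1-q)|\xi|^2-(1+q),\qquad \beta=\frac{1-q}{b-1}-q,
\]
\[
L(S)=\frac1q\begin{bmatrix}-(\beta+2q)&-1\\ 2(1+q)\beta+4q^2&1+2q\end{bmatrix}.
\]
We use two claims, which are proved in Appendix~\ref{app:claims}.

\smallskip\noindent\textbf{Claim 1.}
The $\nu_j$ can be chosen, depending only on $m$, so that there are regular states
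$S_{\rm in}\mapsto S_b\mapsto S_a\mapsto S_b$
that satisfy \eqref{eq:A} and have these properties.
The state $S_{\rm in}$ results from a first step \eqref{eq:first} whose starting vector has no zero entry.
The states $S_a,S_b$ have $q=9/10$ and $\omega=R=0$.
The spectral radius of $L(S_a)L(S_b)$ is less than $1$.

\smallskip\noindent\textbf{Claim 2.}
If the state $S$ of a run is close to $S_a$ or $S_b$ and its scale is small, then, with $\eta=|\omega|+|R|+h$,
\[
\xi'=q\xi^-+O(\eta),\qquad q'=q+O(\eta),\qquad
\begin{bmatrix}\omega'\\R'\end{bmatrix}=L(S)\begin{bmatrix}\omega\\R\end{bmatrix}+O(h+\eta^2).
\]

\smallskip
By Claim~2, $S'=(\xi/\sqrt q,\sqrt q\,\xi^-,q)+O(\eta)$.
The leading map is an involution, so two steps change the state by only $O(\eta)$.
They multiply the scale by a number close to $9/10$.
Choose a norm on $\R^2$ in which $L(S_a)L(S_b)$ is a contraction.
Take $C$ large, and then restrict to a small neighborhood of $S_b$ and to small scales.
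There, two steps reduce $\|(\omega,R)\|+Ch$ by a fixed factor less than $1$.
The changes of the state are thus bounded by a geometric series whose sum is $O(\eta)$.
So a run that comes sufficiently close to $S_b$, at a sufficiently small scale, alternates forever between any prescribed neighborhoods of $S_b$ and $S_a$, and its scale tends to zero.

By Claim~1 and Lemma~\ref{lm:model}, this happens from the second step on if we start at $x[h;\tilde\xi,E]$, where $S_{\rm in}=(\tilde\xi,\xi,1/E)$ and $h>0$ is small.
By continuity it also happens for all nearby starting vectors.
Finally, \eqref{eq:level} gives $(\rho_{i+1}-\sigma)/(\rho_i-\sigma)=q'(1+O(h))$.
\end{proof}

\section{Examples}\label{sec:ex}
The following two examples have $\kappa=1$, the best possible value of the quantity that governs the rate in \cite{BL}.
Let $D=\diag(1+\nu_j)$ have order $n-2$, with all $\nu_j>0$, and let $\gamma>\max\{3/2,\|D\|\}$.
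Put $F(\lambda)=\lambda B-A$, where
\begin{equation}\label{eq:family}
A=\frac\gamma3\begin{bmatrix}1&1\\1&1\end{bmatrix}\oplus\gamma D^{-1},\qquad
B=A-\left(\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus I\right),\qquad
K=\begin{bmatrix}1&1\\1&0\end{bmatrix}\oplus D .
\end{equation}
Then $B\succ0$, so a congruence turns this into a standard symmetric eigenvalue problem.
The smallest eigenvalue is $\lambda_1=0$.
The others are $2\gamma/(2\gamma-3)$ and $\gamma/(\gamma-1-\nu_j)$, and they exceed $1$.
The matrix $KA$ has the eigenvalue $\gamma$ with multiplicity $n-1$, so $K$ is locally definite and $\kappa=1$.
With $\sigma=1$ and the standard basis, $K$ has the form used in the proof of Theorem~\ref{thm:ext}.
Hence $\lambda_K=1$, and the first basis vector is a nondegenerate breakdown point with $T|_{\cH}=D-I$.

\begin{example}\label{eg:basic}
Take $n=4$, $D=\diag(2,3/2)$ and $\gamma=6$:
\[
A=\begin{bmatrix}2&2&&\\2&2&&\\&&3&\\&&&4\end{bmatrix},\qquad
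B=\begin{bmatrix}2&1&&\\1&2&&\\&&2&\\&&&3\end{bmatrix},\qquad
K=\begin{bmatrix}1&1&&\\1&0&&\\&&2&\\&&&3/2\end{bmatrix}.
\]
The eigenvalues are $0,4/3,4/3,3/2$.
Every run of $\LOCG(1,1)$ with $\rho_0<1$ converges to $0$.
By Theorem~\ref{thm:basic} with $\nu_1=1$ and $\nu_2=1/2$, for every $\varepsilon>0$ an open set of starting vectors gives limits in $[1,1+\varepsilon)$.
\end{example}

\begin{example}\label{eg:ext}
Let $m\ge2$ and $n\ge m+3$.
In \eqref{eq:family} use the nodes of Theorem~\ref{thm:ext}, with $\nu_{m+1}$ occurring $n-m-2$ times.
On the corresponding block $A$, $B$ and $K$ are multiples of the identity.
So the part of each iterate in this block is a multiple of that part of $x_0$.
The run is therefore a run for the problem of order $m+3$, whose starting vector has the norm of that part as its last entry.
By Theorem~\ref{thm:ext}, $\LOCG(1,m)$ converges linearly to the non-eigenvalue $1$ from a nonempty open subset of $\R^n$.
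\end{example}

\section{Conclusions}\label{sec:concl}
The global convergence theorem of \cite{BL} extends to locally definite preconditioners below the level $\lambda_K$.
In general it does not extend beyond this level, for any Krylov degree, even for almost all starting vectors and even when $\kappa=1$.
For real problems of order at least four, the failure of the basic method is generic among accurate shift-and-invert preconditioners with a shift in $(\lambda_1,\lambda_2)$.
Theorem~\ref{thm:protect} gives a reason to prefer $m=2$ in that situation.
In all our examples the normalized residuals stay away from zero.
A tight stopping test on the residual would never be met, while a test on the change of the Rayleigh quotient would accept a wrong value.

We have not estimated the size of the open sets, which may be small, and their openness is proved in $\R^n$ only.
For $m\ge2$ and $n>m+3$ our examples use a multiple eigenvalue.
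Whether Theorem~\ref{thm:ext} holds for every problem of such an order remains open.

\appendix
\section{A lemma on multiple eigenvalues}\label{app:gen}
\begin{lemma}\label{lm:gen}
Let $F$ be real.
There is a proper algebraic subset $\mathcal V$ of the real symmetric matrices such that, for $K\notin\mathcal V$, the matrix $KM(\lambda)$ has at least $n-1$ distinct eigenvalues for every $\lambda\in(\lambda_1,\lambda_2)$.
\end{lemma}
\begin{proof}
Put $N=n(n+1)/2$.
A matrix has at most $n-2$ distinct eigenvalues exactly when the Sylvester matrix of its characteristic polynomial and the derivative of that polynomial has corank at least two.
So the complex symmetric matrices with this property form an algebraic cone $\mathcal C$.

Consider the plane of matrices $\diag(s2^j+t4^j)_{j=1}^n$ with $s,t\in\mathbb C$.
The entries $j$ and $l\neq j$ agree only if $s+t(2^j+2^l)=0$.
For $(s,t)\ne0$ this happens for at most one pair $\{j,l\}$, so the plane meets $\mathcal C$ only at $0$.
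A conic hypersurface meets every complex plane through $0$ nontrivially.
Hence $\dim\mathcal C\le N-2$.

For fixed $\lambda$, write $M(\lambda)=W^{\TT}W$ with a nonsingular complex $W$.
Then $KM(\lambda)$ is similar to $WKW^{\TT}$, so the exceptional real $K$ form a set of real dimension at most $N-2$.
The exceptional pairs $(\lambda,K)$ thus form a semialgebraic set of dimension at most $N-1$.
Neither projection nor Zariski closure increases the dimension of such a set \cite[Section~2.8]{BCR}.
\end{proof}

\section{Claims in the proof of Theorem~\ref{thm:ext}}\label{app:claims}
\begin{proof}[Proof of Claim 2]
Consider the candidate $\xi'=q\xi^-$, $q'=q$, whose increment is $d^\circ=-(1-q)\xi-qd^-$.
By \eqref{eq:A} and the symmetry of $T$, it satisfies the first $m$ equations of \eqref{eq:B} up to $O(h)$.
Up to $O(h)$ we also have
\begin{equation}\label{eq:cand}
\ip{d^\circ}{d^-}=-(1-q)\omega,\qquad |d^\circ|^2=(1-q)(1+R+2q\omega).
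\end{equation}
So the candidate solves \eqref{eq:B} up to $O(\eta)$.
The nonsingular Jacobian gives the first two estimates.

Write $\doteq$ for equality up to $O(h+\eta^2)$.
The first $m$ equations give $d\doteq d^\circ+t\chi$ with $t=O(\eta)$.
Since $\ip d{d^-}\doteq0$ and $\ip\chi{d^-}=1-b$, we get $t\doteq-(q+\beta)\omega$.
We have $\ip\chi{d^\circ}=qb-1$ and $(q+\beta)(1-qb)=(1-q)\beta$.
Thus
\[
1-q'\doteq|d|^2\doteq(1-q)(1+\Lambda),\qquad \Lambda:=R+2(q+\beta)\omega .
\]
Next,
\[
q'\omega'=q'+|d|^2+\ip\xi d\doteq1+\ip\xi d\doteq-R-q\omega+t\doteq-R-(\beta+2q)\omega,
\]
which is the first row of $L(S)$.
Finally $|\xi'|^2\doteq|\xi|^2-1-q'+2q'\omega'$ and $(1-q)(|\xi|^2-1)=R+2q$, so
\[
R'\doteq\frac{(1+\Lambda)(R+2q)}{q-(1-q)\Lambda}+2(1-q)\omega'-2
\doteq\frac{R+2\Lambda}q+2(1-q)\omega' .
\]
Substituting $\Lambda$ and $\omega'$ gives the second row.
\end{proof}

\begin{proof}[Proof of Claim 1]
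Put $q=9/10$.
Let $k$ range over a small closed interval $J$ centered at $k_0=189/10$.
For a small $\epsilon>0$ take
\[
\nu_1=1/k,\qquad \nu_j=1/(j\epsilon)\quad(2\le j\le m+1).
\]
We have $\ell_j'(0)=-\tau_j\ell_j(0)$, where $\tau_j=\sum_{l\ne j}1/\nu_l$.
As $\epsilon\to0$,
\[
\ell_1(0)\to1,\quad \tau_1\to0,\qquad 0\ne\ell_j(0)\to0,\quad\tau_j\to k\quad(j\ge2).
\]
All limits below are for $\epsilon\to0$, and those stated for general $k$ are uniform on $J$.

\emph{The cycle.}
Put $\pi_j=\ell_j(0)(18-\tau_j)\ne0$, so that $\pi_1\to18$ and $\pi_j\to0$ for $j\ge2$.
For polynomials $f$ of degree at most $m$ we have $\sum_j\pi_jf(\nu_j)=18f(0)+f'(0)$.
We construct $\xi,\xi'$ with
\begin{equation}\label{eq:cycle}
\xi_j\xi_j'=\pi_j,\qquad |\xi|^2=19,\qquad |\xi'|^2=19q .
\end{equation}
Fix $\xi_1^2=1215/64$, and $\xi_j^2=|\pi_j|$ for $j\ge4$.
After eliminating the other entries by $\xi_j\xi'_j=\pi_j$, the two norm conditions are equations for $\xi_2^2$ and $\xi_3'^2$.
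At $\epsilon=0$ they read $\xi_2^2=1/64$ and $\xi_3'^2=1/30$.
The implicit function theorem gives a solution that is continuous in $(k,\epsilon)$, with
\[
(\xi_j^2)\to\Bigl(\frac{1215}{64},\frac1{64},0,\dots,0\Bigr),\qquad
(\xi_j'^2)\to\Bigl(\frac{256}{15},0,\frac1{30},0,\dots,0\Bigr).
\]
Set $\xi^-=\xi'/q$, $S_a=(\xi^-,\xi,q)$ and $S_b=(\xi/\sqrt q,\xi'/\sqrt q,q)$.
From \eqref{eq:cycle} we get $\ip{\xi'}\xi=18$ and $\ip{\xi'}{T^j\xi}=\delta_{j1}$.
So both states satisfy \eqref{eq:A} and $\omega=R=0$.
By \eqref{eq:cand}, which is now exact, $S_a\mapsto S_b\mapsto S_a$.

\emph{Stability.}
Write $\chi=\chi(\xi)$, so that $\chi_j=\xi_j'/(18-\tau_j)$.
Put $\psi=k/(27(k-18))$, which equals $7/9$ at $k_0$.
Then
\[
b:=b(S_a)=\frac1q\sum_j\frac{\xi_j'^2}{18-\tau_j}\to\frac{19-\psi}{18},\qquad
b(S_b)=\sum_j\frac{\xi_j^2}{18-\tau_j}\to\frac{135}{128}-\frac1{64(k-18)}.
\]
At $k_0$ the limits are $82/81$ and $1195/1152$.
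They give $\beta_a=36/5$ and $\beta_b=153/86$.
The trace and the determinant of $L(S_a)L(S_b)$ are then
\[
\frac{\beta_a\beta_b-2(\beta_a+\beta_b)+1+4q}{q^2}=-\frac{2360}{3483},\qquad
\frac{(\beta_a-2q)(\beta_b-2q)}{q^4}=-\frac{600}{3483}.
\]
Since $|\det|<1$ and $|\mathrm{trace}|<1+\det$, both eigenvalues lie in the open unit disk.
This property and the regularity of $S_a,S_b$ persist for small $J$ and $\epsilon$.

\emph{A second predecessor of $S_b$.}
Define
\[
\alpha=\frac1q-b,\quad v=\chi-\alpha\xi',\quad
\Theta=\frac{\alpha-2(b-1)}{|v|^2},\quad
E=\frac1q-\alpha\Theta,\quad
\tilde\xi=\xi^-+\Theta v=E\xi'+\Theta\chi .
\]
We have $\ip v{\xi'-\xi}=0$ and $\ip v{\xi^--\xi}=b-1-\alpha$.
Hence
\[
\ip\xi{T^j\tilde\xi}=E\delta_{j1},\qquad |\xi-\tilde\xi|^2=E-1,\qquad \ip{\xi'-\xi}{\xi-\tilde\xi}=0 .
\]
So $S_{\rm in}=(\tilde\xi,\xi,1/E)$ satisfies \eqref{eq:A}, and $S_{\rm in}\mapsto S_b$.
In the limit,
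\[
\alpha\to\frac{1+\psi}{18},\quad
\frac{v_1}{\xi_1'}\to-\frac\psi{18},\quad
\frac{v_3}{\xi_3'}\to-\frac{28\psi}{18},\quad
|v|^2\to\frac{2\psi^2}{15},\quad
\Theta\to\frac{5(3\psi-1)}{12\psi^2}.
\]
In particular $v\ne0$.
At $k_0$ the limits of $\Theta$ and $E$ are $45/49$ and $50/49$.

\emph{The first step.}
Write $\tilde\xi_j=E\chi_js_j$, where $s_j=18+\Theta/E-\tau_j$.
For $j\ge2$ we have $s_j=s_2+(j-2)\epsilon$.
Suppose that no $s_j$ vanishes.
The only condition of \eqref{eq:first} that remains to be checked for the step from $(\tilde\xi,E)$ to $(\xi,1)$ is $\ip{\chi(\tilde\xi)}{\xi-\tilde\xi}=0$.
It reads
\begin{equation}\label{eq:secular}
\sum_j\frac{\xi_j^2}{s_j}=E .
\end{equation}
We solve it by choosing $k$.
By the limits above,
\[
\frac{Es_3}{18-\tau_3}=\frac{\tilde\xi_3}{\xi_3'}\to\frac{10}9\cdot\frac{7-9\psi}{12\psi}.
\]
The right side vanishes only at $k_0$, where it changes sign.
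So for fixed small $\epsilon$ there is a subinterval of $J$ on whose interior $-\epsilon<s_2<0$, with $s_2=-\epsilon$ at one end and $s_2=0$ at the other.
At the first end $s_3\downarrow0$, and the sum in \eqref{eq:secular} tends to $+\infty$.
At the second end it tends to $-\infty$.
The terms with $j\ne2,3$ stay bounded, because $s_1$ is near $k_0$ and $s_j\ge\epsilon$ for $j\ge4$.
Hence \eqref{eq:secular} has a solution $k=k(\epsilon)$ at which no $s_j$ vanishes.

As $\epsilon\to0$, we have $s_j\to0$ for $j\ge2$ at this solution, and so $k(\epsilon)\to k_0$.
Therefore
\[
b(S_{\rm in})=E\sum_j\chi_j^2s_j\to\frac{50}{49}\cdot\frac{64}{1215}\cdot\frac{189}{10}=\frac{64}{63}\ne1 .
\]
So $S_{\rm in}$ is regular for small $\epsilon$.
Fixing such an $\epsilon$ and $k=k(\epsilon)$ proves the claim.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{Ak} H.~Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.
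\bibitem{AKNOZ} M.~E. Argentati, A.~V. Knyazev, K.~Neymeyr, E.~E. Ovtchinnikov, and M.~Zhou. Convergence theory for preconditioned eigenvalue solvers in a nutshell. arXiv:1412.5005.
\bibitem{BL} P.~Benner and X.~Liang. Convergence analysis of extended LOBPCG for computing extreme eigenvalues. arXiv:2004.14002.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CBPS} Y.~Cai, Z.~Bai, J.~E. Pask, and N.~Sukumar. Convergence analysis of a locally accelerated preconditioned steepest descent method for Hermitian-definite generalized eigenvalue problems. arXiv:1605.09109.
\bibitem{CPS} M.~Crouzeix, B.~Philippe, and M.~Sadkane. The Davidson method. \emph{SIAM J. Sci. Comput.}, 15:62--76, 1994.
\bibitem{Fo} G.~E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. \emph{Numer. Math.}, 11:57--76, 1968.
\bibitem{Kn} A.~V. Knyazev. Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method. \emph{SIAM J. Sci. Comput.}, 23:517--541, 2001.
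\bibitem{Ne} K.~Neymeyr. A geometric convergence theory for the preconditioned steepest descent iteration. arXiv:1108.2365.
\bibitem{OJS} J.~Olsen, P.~J{\o}rgensen, and J.~Simons. Passing the one-billion limit in full configuration-interaction (FCI) calculations. \emph{Chem. Phys. Lett.}, 169:463--472, 1990.
\bibitem{Ov} E.~E. Ovtchinnikov. Jacobi correction equation, line search, and conjugate gradients in Hermitian eigenvalue computation I: computing an extreme eigenvalue. \emph{SIAM J. Numer. Anal.}, 46:2567--2592, 2008.
\bibitem{SL} Z.~Shen and X.~Liang. Local convergence behavior of extended local optimal block preconditioned conjugate gradient method for computing eigenvalues of Hermitian matrices. arXiv:2505.08218.
\bibitem{SV} G.~L.~G. Sleijpen and H.~A. van der Vorst. A Jacobi--Davidson iteration method for linear eigenvalue problems. \emph{SIAM J. Matrix Anal. Appl.}, 17:401--425, 1996.
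\bibitem{SLB} Y.~Su, T.~Lu, and Z.~Bai. 2D eigenvalue problem I: existence and number of solutions. arXiv:1911.08109.
\bibitem{VK} E.~Vecharynski and A.~Knyazev. Preconditioned steepest descent-like methods for symmetric indefinite systems. arXiv:1609.05407.
\end{thebibliography}
}

\end{document}
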